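# A trust-region approach for computing complete local Pareto fronts of generic tame multiobjective problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Methods that approximate a Pareto front by a list of nondominated points are usually analyzed in terms of Pareto criticality. For nonconvex problems, this guarantees neither that limit points are locally optimal nor that the limit front has no missing pieces. In this work, a covering step is added to the trust-region method of Mohammadi and Custódio. It uses the same quadratic Taylor models, but measures reductions against the whole list, and its subproblems are assumed to be solved globally. Suppose that the $q$ objectives and the constraints are real analytic, and that one polynomial of degree at most $q$ is added to all the objectives. For almost every such polynomial and every bounded run, whatever the initialization, we prove that the lists converge in Hausdorff distance to a set consisting entirely of strict local Pareto optimal points. This set is exactly the weak Pareto set of the problem restricted to a neighborhood of it. When only covering steps are performed, accuracy $\varepsilon$ on this local front is reached after $O(\varepsilon^{1-q})$ derivative evaluations, with a constant depending on the problem and on the run. Neither convexity nor a constraint qualification is required.

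**Keywords** Multiobjective optimization · Trust-region methods · Pareto front · Local optimality · Generic properties · O-minimal structures

## 1 Introduction

The solution of a multiobjective optimization problem is a set, and a numerical method should be judged by the set that it produces. Without convexity, a method based on local models cannot be expected to find the global Pareto front. The natural goal is then the analogue of a local minimizer: a set $X$ such that every feasible point near $X$ is matched or dominated by a point of $X$. In combinatorial optimization, this notion underlies Pareto local search [19].

Classical descent and trust-region methods compute a single Pareto critical point [1, 10, 21]. Mohammadi and Custódio [18] proposed the trust-region algorithm MOTR, which updates a list of nondominated points using quadratic Taylor models. Their main result [18, Theorem 3.1] concerns unconstrained problems with lower bounded objectives and bounded Hessians. Under a sufficient decrease condition, it states that a first-order criticality measure tends to zero along every linked sequence, that is, every chain of points each generated from the previous one [16].

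Stronger results have since been obtained for other list methods. Lapucci, Mansueto, and Pucci [14] proved that the sets generated by front descent algorithms approach criticality at all their points. Cristofari, De Santis, Lucidi, and Liuzzi [3] showed that, with $q$ objectives and models of order $p$, a list of $\varepsilon$-critical points is obtained within $O(\varepsilon^{-q(p+1)/p})$ iterations. First-order necessary conditions for sets were developed in [2]. Convergence to a local Pareto optimal point is known for individual sequences under positive definiteness of the Hessians [11, 14]. We are not aware of a published result giving local optimality and local completeness of the entire limit set for a nonconvex method based on Taylor models.

In scalar optimization, the gap between criticality and optimality closes generically. Drusvyatskiy, Ioffe, and Lewis [9] proved that second-order conditions characterize the local minimizers of almost every linear perturbation of a semialgebraic problem. However, a Pareto front solves a $(q-1)$-parameter family of scalar problems, and such families can contain degenerate members that no small perturbation removes (see [17] for the generic geometry of Pareto sets). Section 4.2 exhibits a persistent nonoptimal point at which the quadratic models admit no common decrease.

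We show that a list can exclude these points, although a pointwise second-order test cannot. We add to MOTR a *covering step*, which searches each trust region for values not yet covered by the list. Its subproblems are assumed to be solved globally. Under the assumptions on the objectives made in [18], the criticality measure then tends to zero uniformly over the lists.

The main result, Theorem 3.12, applies to tame problems, for instance real analytic ones, after almost every perturbation from a suitable finite-dimensional space, for instance the polynomials of degree at most $q$. For this choice and every bounded run, it establishes that:

- the whole sequence of lists converges to a compact set $X$;
- every point of $X$, and hence every limit point of a sequence taken from the successive lists, is a strict local Pareto optimal point;
- $X$ is the complete weak Pareto set of a neighborhood of $X$;
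- covering steps alone approximate this front to accuracy $\varepsilon$ with $O(\varepsilon^{1-q})$ derivative evaluations.

The central observation is that, for generic data, a possible limit set persists and moves in a Lipschitz way when the objectives are perturbed. Its value function is then concave in the perturbation, which allows the third-order error of the models to be removed altogether.

The algorithm is described in Sect. 2 and analyzed in Sect. 3. The examples of Sect. 4 show, in particular, that the theorem needs both a change to MOTR and the exclusion of exceptional perturbations. Section 5 concludes.

## 2 Algorithm description

Consider the problem

$$\min\ F(x)=(f_1(x),\dots,f_q(x))\quad\text{s.t. } x\in\Omega, \tag{1}$$

where $q\ge2$, the set $\Omega\subseteq\mathbb R^n$ is nonempty and closed, and each $f_i:\mathbb R^n\to\mathbb R$ is twice continuously differentiable. Vector inequalities are componentwise, $e=(1,\dots,1)$, $B(x,\Delta)$ is a closed Euclidean ball, and $d_H$ is the Hausdorff distance.

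A point $y$ *dominates* $x$ if $F(y)\le F(x)$ and $F(y)\ne F(x)$. A point $x\in U\subseteq\Omega$ is *Pareto optimal in $U$* if no $y\in U$ dominates it, and *weakly Pareto optimal in $U$* if no $y\in U$ has $F(y)<F(x)$. It is a *strict local Pareto optimal point* if no other feasible $y$ in some neighborhood of $x$ has $F(y)\le F(x)$.

For $z\in\mathbb R^q$ and a nonempty compact set $L\subseteq\Omega$, define

$$\phi_z(x)=\max_{i=1,\dots,q}\,(f_i(x)-z_i),\qquad V_L(z)=\min_{x\in L}\phi_z(x).$$

This is the additive epsilon indicator [22]: $V_L(z)\le t$ if and only if $F(x)\le z+te$ for some $x\in L$. The function $V_L$ is nonincreasing and 1-Lipschitz for the maximum norm, and $V_L(z-te)=V_L(z)+t$. Since $F(y)\le z+\phi_z(y)e$, it follows that

$$V_L(z)\le V_L(F(y))+\phi_z(y)\quad\text{for all } y\in\Omega. \tag{2}$$

If the points of $L$ are mutually nondominated, then $V_L(F(x))=0$ for $x\in L$. Adding points to a list and deleting the dominated ones never increases $V_L$.

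Algorithm 1 has an optional search step followed by a mandatory step, an organization borrowed from direct multisearch [4].

> **Algorithm 1. MOTR with covering steps**
>
> **Input:** a finite nonempty list $L_0\subseteq\Omega$ of nondominated points, $\delta_0>0$, $\Delta^{init}>0$, and $\eta,\mu\in(0,1)$.
>
> **For** $k=1,2,\dots$, set $\delta_k=2^{-k}\delta_0$ and $L=L_{k-1}$, and do:
>
> 1. **Search step (optional).** Add finitely many feasible points to $L$, for example by the extreme point and scalarization steps of MOTR. Delete the dominated points.
> 2. **Covering step.** Unmark all points. While $L$ contains an unmarked point $x$, call Algorithm 2 at $x$.
> 3. Set $L_k=L$.

### 2.1 Covering step

Let $m=(m_1,\dots,m_q)$ collect the quadratic Taylor models at the selected point $x$:

$$m_i(y)=f_i(x)+\nabla f_i(x)^\top(y-x)+\tfrac12(y-x)^\top\nabla^2f_i(x)(y-x).$$

The values $V_L(m(y))$ and $V_L(F(y))$ play the roles of predicted and actual reduction.

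> **Algorithm 2. Exploration of a point $x$**
>
> Build $m$ at $x$ and set $\Delta=\Delta^{init}$.
>
> **While** $x$ belongs to $L$ and is unmarked:
>
> 1. **Step calculation.** Compute a maximizer $x^+$ of $V_L(m(y))$ over $y\in\Omega\cap B(x,\Delta)$. Set $\pi=V_L(m(x^+))$.
> 2. **Stopping test.** If $\pi\le\delta_k$, mark $x$ and return.
> 3. **Acceptance test.** If $V_L(F(x^+))\ge\eta\pi$, the trial is successful: add $x^+$ to $L$, unmarked, and delete the dominated points. Otherwise, set $\Delta:=\mu\Delta$.

The marking of explored points comes from Pareto local search [19], and the use of a dominance tolerance from $\varepsilon$-archiving [15].

### 2.2 Scalarization subproblems

For each map $\sigma:L\to\{1,\dots,q\}$, put $u_i^\sigma=\min\{f_i(x'):\sigma(x')=i\}$, with $\min\emptyset=+\infty$. Distributing the minimum over the maximum gives $V_L(z)=\max_\sigma\min_i(u_i^\sigma-z_i)$. Only the maximal vectors $u^\sigma$ matter, and these are the local upper bounds of the list [13]. The step calculation therefore reduces to one Pascoletti–Serafini problem [20] for each such vector $u$:

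$$\min\ t\quad\text{s.t. } m_i(y)-u_i\le t\ \ (i=1,\dots,q),\quad y\in\Omega\cap B(x,\Delta).$$

The scalarization problem of MOTR has the same form, with $u=F(x)$. For $q=2$, there is one problem for each gap in the list, together with two problems that minimize a single model. All of them may be nonconvex.

## 3 Convergence analysis

### 3.1 The covering inequality

**Lemma 3.1** *If $F$ is bounded below on the points accepted during a covering step, then this step terminates.*

*Proof* Let $y_1,y_2,\dots$ be the successful trial points of iteration $k$. When $y_l$ is accepted, $V_L(F(y_j))\le0$ for every $j<l$. By (2),

$$\max_i\,(f_i(y_j)-f_i(y_l))\ge V_L(F(y_l))>\eta\delta_k. \tag{3}$$

The integer vectors $a_j=\lfloor F(y_j)/(\eta\delta_k)\rfloor$ are bounded below. Dickson's lemma [6] states that an infinite sequence of such vectors has $a_j\le a_l$ for some $j<l$. This would contradict (3), so there are finitely many successful trials and finitely many calls.

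At an unsuccessful trial, the Lipschitz property of $V_L$ gives

$$(1-\eta)\delta_k<(1-\eta)\pi<\|F(x^+)-m(x^+)\|_\infty. \tag{4}$$

Within a call, the right-hand side tends to zero with $\Delta$. Hence each call has finitely many unsuccessful trials. □

The next lemma uses the information provided by all the radii tried in a call.

**Lemma 3.2** *Let $p>0$. Suppose that the models built at iteration $k\ge 1$ satisfy $\|F(y)-m(y)\|_\infty\le\kappa_m\|y-x\|^p$ on $B(x,\Delta^{init})$, where $x$ is the model center. Put $\kappa_c=\kappa_m\bigl(1+(1-\eta)^{-1}\mu^{-p}\bigr)$. Then*

$$V_{L_k}(F(y))\le\delta_k+\kappa_c\|y-x\|^p\quad\text{for all } x\in L_k,\ y\in\Omega\cap B(x,\Delta^{init}).$$

*Proof* Let $r=\|y-x\|$ and consider the call that marked $x$. If $r$ does not exceed its last radius, then $V_L(m(y))\le\delta_k$ at the end of the call. Otherwise, the call contains an unsuccessful trial with $\mu\Delta<r\le\Delta$. At that moment, by (4),

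$$V_L(m(y))\le\pi\le\frac{\kappa_m(r/\mu)^p}{1-\eta}.$$

In both cases, the result follows from $V_{L_k}(F(y))\le V_L(m(y))+\kappa_mr^p$. □

Recall the criticality measure $\omega(x)=-\min_{\|d\|\le1}\max_i\nabla f_i(x)^\top d$ of [10]. For Algorithm 1, the conclusion of [18, Theorem 3.1] holds uniformly over the lists, in the spirit of [3, 14].

**Proposition 3.3** *Let $\Omega=\mathbb R^n$. Suppose that each $f_i$ is bounded below and $\|\nabla^2f_i\|\le\kappa_h$ everywhere. Then $\max_{x\in L_k}\omega(x)=O(\sqrt{\delta_k})$.*

*Proof* Lemma 3.1 applies, and so does Lemma 3.2 with $p=2$ and $\kappa_m=\kappa_h$. Let $x\in L_k$, let $d$ attain $\omega(x)$, and let $k$ be so large that $r=\sqrt{\delta_k}\le\Delta^{init}$. Then $F(x+rd)\le F(x)-(r\omega(x)-\kappa_hr^2/2)e$. Since $V_{L_k}(F(x))=0$,

$$r\omega(x)-\tfrac12\kappa_hr^2\le V_{L_k}(F(x+rd))\le(1+\kappa_c)r^2 .$$

Dividing by $r$ completes the proof. □

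### 3.2 Tame problems and their limit sets

An o-minimal structure is a class of subsets of the spaces $\mathbb R^j$, called *definable*. It contains the semialgebraic sets, is closed under Boolean operations, products, and projections, and its subsets of $\mathbb R$ are finite unions of points and intervals. A function or a family of sets is definable if its graph is. The following assumption is in force for the rest of Sect. 3.

**Assumption 3.1** The set $\mathcal P$ is a finite-dimensional space of real functions on $\mathbb R^n$ containing $1,x_1,\dots,x_n$, and $\|x\|^2$. The functions $f_i$ and the members of $\mathcal P$ have locally Lipschitz Hessians. Their restrictions to closed balls, and the intersections of $\Omega$ with closed balls, are definable in one o-minimal structure.

The smoothness and definability requirements hold when all these functions are real analytic and $\Omega$ is given by finitely many analytic equations and nonstrict inequalities [8]. We call $\mathcal P$ *interpolating* if its members can take arbitrary values at any $q+1$ distinct points. The polynomials of degree at most $q$ form such a space.

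We identify $\mathcal P$ with a Euclidean space by choosing a basis. For $\psi\in\mathcal P$, put

$$F^\psi=F+\psi e,\qquad \phi_z^\psi=\phi_z+\psi,\qquad V_L^\psi(z)=\min_{x\in L}\phi_z^\psi(x).$$

Given positive integers $R$ and $\kappa$, write $K=\Omega\cap B(0,R)$.

**Definition 3.4** A nonempty compact set $X\subseteq K$ is *saturated* for $\psi$ if

$$V_X^\psi(F^\psi(x))=0\quad\text{and}\quad V_X^\psi(F^\psi(y))\le\kappa\|y-x\|^3\qquad\text{for all } x\in X,\ y\in K. \tag{5}$$

By (2), a saturated set satisfies

$$V_X^\psi(z)\le\phi_z^\psi(y)+\kappa\operatorname{dist}(y,X)^3\quad\text{for all } z\in\mathbb R^q,\ y\in K. \tag{6}$$

A run is called *bounded* if all points that belong to the list during its covering steps lie in one bounded set. Every run is bounded if $\Omega$ is compact. The same holds if all objectives are coercive, since a list point is never strictly worse in every objective than a point of $L_0$.

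**Lemma 3.5** *Consider a bounded run for $F^\psi$, and choose $R$ so that its list points lie in $B(0,R-1)$. Let $X$ be the set of all limit points of sequences $x_k\in L_k$. There is an integer $\kappa$ such that*

$$V^\psi_{L_k}(F^\psi(y))\le\delta_k+\kappa\|y-x\|^3\quad\text{for all } k\ge1,\ x\in L_k,\ y\in K. \tag{7}$$

*Moreover, $V_{L_k}^\psi$ decreases to $V_X^\psi$, uniformly on bounded sets, and $X$ is saturated for $\psi$.*

*Proof* All the lists are defined, by Lemma 3.1. For $\|y-x\|\le\Delta^{init}$, inequality (7) is Lemma 3.2 with $p=3$. For the remaining pairs it suffices to enlarge $\kappa$, since the left-hand side is bounded above.

The set $X$ is nonempty and compact. Fix $z$. The sequence $V_{L_k}^\psi(z)$ is nonincreasing. Its limit is at most $V_X^\psi(z)$, because each point of $X$ is a limit point of the lists. It is at least $V_X^\psi(z)$, because minimizers of $\phi_z^\psi$ over $L_k$ have a limit point in $X$. The functions are 1-Lipschitz, so the convergence is uniform on bounded sets. We obtain (5) by passing to the limit in (7) and in the identity $V_{L_k}^\psi(F^\psi(x_k))=0$. □

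From now until the main theorem, $R$ and $\kappa$ are fixed. We use the following standard facts [7, 8].

**(F1)** Sets described by first-order formulas in definable data are definable. A definable family of nonempty sets has a definable selection. A definable function of one variable has one-sided limits in $[-\infty,+\infty]$.

**(F2)** Given finitely many definable sets and functions in $\mathbb R^j$, there is a finite partition of $\mathbb R^j$ into definable *cells* such that each set is a union of cells and each function is $C^2$ on the cells of its domain. Cells are connected $C^2$ manifolds. Each is the graph of a continuous definable function over a cell of a similar partition of $\mathbb R^{j-1}$, or one of the bands into which these graphs cut the cylinder over that cell. Fixing leading coordinates in a cell gives a connected or empty set.

**(F3)** A definable set with empty interior is nowhere dense and has measure zero. We call such a set *negligible*.

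A *strip* is a set $N\times(0,t_0)$, where $t_0>0$ and the base $N\subset\mathcal P$ is a nonempty open box. Considering in (F2) the band immediately above $t=0$ over an open cell, we obtain one more fact.

**(F4)** If a strip is partitioned into finitely many definable sets, then one of them contains a strip.

The last assertion of the next lemma is the generic strict continuity theorem of Daniilidis and Pang [5], which builds on work of Ioffe [12]. We also need uniformity in an additional parameter, so we give a proof.

**Lemma 3.6** *Let $G(\psi,t)$ be a definable family of nonempty compact subsets of a fixed ball $B$, indexed by a strip. On some smaller strip, there is a constant $\ell$ such that*

$$d_H(G(\psi,t),G(\psi',t))\le\ell\|\psi-\psi'\|.$$

*In particular, a definable family $G(\psi)$, $\psi\in\Theta$, of such sets is defined and Lipschitz near every $\psi\in\Theta$ outside a negligible set.*

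*Proof* First consider a bounded definable real function $g(\psi,t)$. By (F2) and (F4), on a smaller strip $g$ is $C^2$ and each $\partial^2g/\partial\psi_j^2$ has constant sign. Thus $g$ is convex or concave in each coordinate of $\psi$. At distance at least $a$ from the boundary of the base, this gives $|\partial g/\partial\psi_j|\le2\sup|g|/a$. After shrinking the base, $g$ is therefore Lipschitz in $\psi$, uniformly in $t$. The same follows for vector functions, one component at a time.

Now put $r(\psi,t,x)=\operatorname{dist}(x,G(\psi,t))$ for $x\in B$, and define

$$c(\psi,t,x)=\limsup_{\psi'\to\psi}\frac{|r(\psi',t,x)-r(\psi,t,x)|}{\|\psi'-\psi\|},\qquad \bar c(\psi,t)=\sup_{x\in B}c(\psi,t,x).$$

Select definably a point $x(\psi,t)\in B$ at which $c\ge\min\{\bar c/2,1/t\}$. On a smaller strip, both $x(\psi,t)$ and $r(\psi,t,x(\psi,t))$ are $\ell_0$-Lipschitz in $\psi$, for some $\ell_0>0$. Since $r$ is 1-Lipschitz in $x$, we get $c(\psi,t,x(\psi,t))\le2\ell_0$. Hence $\bar c\le4\ell_0$ when $t<1/(2\ell_0)$.

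The base is convex, so each function $r(\cdot,t,x)$ is $4\ell_0$-Lipschitz on it. Taking the supremum over $x\in B$ gives the bound on $d_H$.

Finally, the set where the last assertion fails is definable. By the first assertion, applied to a family independent of $t$, it contains no open box. □

A limit set of the algorithm is not known in advance to be definable. The next lemma places it inside a member of one of finitely many definable families.

**Lemma 3.7** *There are finitely many definable families $Y^\alpha(\psi)$, $\psi\in\Theta^\alpha$, with $Y^\alpha(\psi)$ saturated for $\psi$, having the following property. Whenever $X$ is saturated for $\psi$, there is an $\alpha$ such that*

$$\psi\in\Theta^\alpha,\qquad X\subseteq Y^\alpha(\psi),\qquad V_X^\psi=V_{Y^\alpha(\psi)}^\psi .$$

*Proof* Define

$$T(\psi,z)=\{x\in K:\ \phi_z^\psi(x)\le\phi_z^\psi(y)+\kappa\|y-x\|^3\ \text{ for all } y\in K\}$$

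and $S(\psi,z)=\phi_z^\psi(T(\psi,z))$. Any two points $x,x'\in T(\psi,z)$ satisfy $|\phi_z^\psi(x)-\phi_z^\psi(x')|\le\kappa\|x-x'\|^3$. Thus $\phi_z^\psi$ has zero derivative, and is constant, on each cell of $T(\psi,z)$. Consequently, $S(\psi,z)$ is finite.

Apply (F2) to the graph of $S$, which contains no band. We obtain a finite partition of $\mathcal P\times\mathbb R^q$ into cells $A$, over each of which the values of $S$ are given by continuous definable functions $\xi_{A,1}<\dots<\xi_{A,j_A}$. Let $\alpha$ range over the finitely many ways of choosing one of these functions for each cell, using the zero function if $j_A=0$. Each choice gives a definable function $v^\alpha(\psi,z)$.

Let $Y^\alpha(\psi)$ be the set of $x\in K$ such that

$$v^\alpha(\psi,F^\psi(x))=0\quad\text{and}\quad v^\alpha(\psi,F^\psi(y))\le\kappa\|y-x\|^3\ \text{ for all } y\in K.$$

Let $\Theta^\alpha$ be the set of $\psi$ for which $Y^\alpha(\psi)$ is saturated. These objects are definable by (F1).

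Suppose that $X$ is saturated for $\psi$. By (6), every minimizer of $\phi_z^\psi$ over $X$ belongs to $T(\psi,z)$, so $V_X^\psi(z)\in S(\psi,z)$. The function $V_X^\psi$ is continuous, and each set $\{z:(\psi,z)\in A\}$ is connected or empty. Hence $V_X^\psi=v^\alpha(\psi,\cdot)$ for some $\alpha$.

For this $\alpha$, the set $Y=Y^\alpha(\psi)$ is compact and contains $X$, so $V_Y^\psi\le V_X^\psi$. For $x\in Y$, inequality (2) gives $V_X^\psi(z)\le\phi_z^\psi(x)$. Thus $V_Y^\psi=V_X^\psi$, and $Y$ is saturated. □

### 3.3 Generic saturated sets

Fix one of the families of Lemma 3.7 and denote it by $Y(\psi)$, $\psi\in\Theta$. Write $V(\psi,z)=V^\psi_{Y(\psi)}(z)$, and let $M(\psi,z)$ be the set of minimizers of $\phi_z^\psi$ over $Y(\psi)$.

Let $\Theta^\circ$ be the union of the open balls in $\Theta$ on which $Y$ is Lipschitz. This set is open and definable, and $\Theta\setminus\Theta^\circ$ is negligible by Lemma 3.6. The following lemma is the key step: the value function behaves as if the set $Y(\psi)$ did not move.

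**Lemma 3.8** *Let $Y$ be Lipschitz on an open ball $N\subseteq\Theta$. Then $V$ is continuous on $N\times\mathbb R^q$. For $\psi,\psi'\in N$, $z\in\mathbb R^q$, and $x\in M(\psi,z)$,*

$$V(\psi',z)\le V(\psi,z)+(\psi'-\psi)(x). \tag{8}$$

*Proof* Let $\ell$ be the Lipschitz constant. Since $\operatorname{dist}(x,Y(\psi'))\le\ell\|\psi'-\psi\|$, inequality (6) yields

$$V(\psi',z)\le V(\psi,z)+(\psi'-\psi)(x)+\kappa\ell^3\|\psi'-\psi\|^3. \tag{9}$$

Continuity follows by exchanging $\psi$ and $\psi'$ and recalling that $V$ is 1-Lipschitz in $z$.

Let $v(t)$ be the restriction of $V(\cdot,z)$ to a segment in $N$. Adding two instances of (9) gives $v(t+h)+v(t-h)-2v(t)\le Ch^3$ for some constant $C$ and small $h>0$.

Schwarz's classical argument now shows that $v$ is concave. Suppose that $v$ falls below its chord over some interval $[a,b]$. For small $\epsilon>0$, subtracting the chord from $v$ and adding $\epsilon(t-a)(b-t)$ gives a function with an interior minimizer. At that minimizer, $v(t+h)+v(t-h)-2v(t)\ge2\epsilon h^2$, a contradiction for small $h$.

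By concavity and (9), for $0<t\le1$,

$$V(\psi',z)-V(\psi,z)\le\frac{V(\psi+t(\psi'-\psi),z)-V(\psi,z)}{t}\le(\psi'-\psi)(x)+O(t^2).$$

Letting $t\downarrow0$ proves (8). □

For $y\in K$ and $s\ge0$, define $\psi_{y,s}=\psi+s\|\cdot-y\|^2$. This function belongs to $\mathcal P$, and $F^{\psi_{y,s}}(y)=F^\psi(y)$.

**Lemma 3.9** *Let $\psi\in\Theta^\circ$. There exist $s_0>0$ and a set $U\supseteq Y(\psi)$, open in $K$, such that:*

*(a) $M(\psi_{y,s},F^\psi(y))=\{y\}$ for all $y\in Y(\psi)$ and $0<s\le s_0$;*

*(b) $V(\psi,F^\psi(y))\le0$ for all $y\in U$, with equality if and only if $y\in Y(\psi)$.*

*Proof* Take a ball $N\ni\psi$ as in Lemma 3.8, and choose $s_0>0$ so that $\psi_{y,s}\in N$ for all $y\in K$ and $0\le s\le s_0$. Put $w_y(s)=V(\psi_{y,s},F^\psi(y))$. For every $x\in M(\psi_{y,s},F^\psi(y))$, inequalities (8) and (5) give

$$w_y(0)+s\|x-y\|^2\le w_y(s)\le\kappa\|x-y\|^3. \tag{10}$$

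We first claim that, if $w_y(0)=0$ and $y\in Y(\psi_{y,\sigma})$ for some $\sigma\in[0,s_0]$, then

$$M(\psi_{y,s},F^\psi(y))=\{y\}\quad\text{and}\quad w_y(s)=0\qquad\text{for all } 0<s\le s_0. \tag{11}$$

Indeed, (5) gives $w_y(\sigma)=0$, so $y\in M(\psi_{y,\sigma},F^\psi(y))$. Applying (8) at this minimizer yields $w_y(s)\le0$. The left inequality in (10) then forces $x=y$ and $w_y(s)=0$. This proves the claim, and the case $\sigma=0$ gives (a).

Now define

$$U=\{y\in K:\ w_y(s_0)-w_y(0)<s_0^3/\kappa^2\}.$$

This set is open in $K$ by the continuity of $V$, and it contains $Y(\psi)$ by (11). Let $y\in U$ and $x\in M(\psi_{y,s_0},F^\psi(y))$. The left inequality in (10) gives $\|x-y\|<s_0/\kappa$. Using both inequalities in (10),

$$w_y(0)\le(\kappa\|x-y\|-s_0)\,\|x-y\|^2\le0.$$

If $w_y(0)=0$, then $x=y$, and the claim applies with $\sigma=s_0$. Hence $y\in Y(\psi_{y,s})$ for all $0<s\le s_0$. Letting $s\downarrow0$ and using the continuity of $Y$, we obtain $y\in Y(\psi)$. The converse is part of (5). □

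Let $Y^*(\psi)=\{y\in Y(\psi):M(\psi,F^\psi(y))=\{y\}\}$. These are the points of $Y(\psi)$ that no other point of $Y(\psi)$ matches or dominates.

**Lemma 3.10** *For all $\psi\in\Theta^\circ$ outside a negligible set:*

*(a) $Y^*(\psi)$ is dense in $Y(\psi)$;*

*(b) if $\mathcal P$ is interpolating, then $M(\psi,z)$ has at most $q$ points, for every $z\in\mathbb R^q$.*

*Proof* (a) Fix $\hat x\notin K$ and let $Z(\psi)=\operatorname{cl}Y^*(\psi)\cup\{\hat x\}$. By Lemma 3.6, $Z$ is continuous at every $\psi\in\Theta^\circ$ outside a negligible set. Take such a $\psi$ and let $y\in Y(\psi)$. Lemma 3.9(a) gives $y\in Y^*(\psi_{y,s})$ for all small $s>0$. By continuity, $y\in Z(\psi)$. Since $y\ne\hat x$, it belongs to $\operatorname{cl}Y^*(\psi)$.

(b) Suppose that the definable set where the assertion fails has nonempty interior. On that interior, select definably $z(\psi)$ such that $M(\psi,z(\psi))$ has at least $q+1$ points. Adding a multiple of $e$ to $z$ does not change $M$, so we may take $z_q(\psi)=0$. By (F2), there is an interior point $\psi$ at which both $z(\cdot)$ and $v(\cdot)=V(\cdot,z(\cdot))$ are differentiable.

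Let $\chi\in\ker Dz(\psi)$ and $x\in M(\psi,z(\psi))$. By the Lipschitz property in $z$ and by (8), for $t$ of either sign,

$$v(\psi+t\chi)\le V(\psi+t\chi,z(\psi))+o(|t|)\le v(\psi)+t\chi(x)+o(|t|).$$

Thus $\chi(x)=Dv(\psi)\chi$, which does not depend on $x$. All members of $\ker Dz(\psi)$ are therefore constant on a fixed set of $q+1$ points. This kernel has codimension at most $q-1$. By interpolation, the functions constant on those points form a subspace of codimension $q$, a contradiction. □

The last lemma will provide the rate of convergence.

**Lemma 3.11** *For all $\psi\in\Theta^\circ$ outside a negligible set, there are $C,\bar t>0$ with the following property. Let $\delta>0$, and let $L\subseteq K$ be nonempty and compact, with*

$$V_L^\psi(F^\psi(y))\le\delta+\kappa\|y-x\|^3\quad\text{for all } x\in L,\ y\in K.$$

*If $D=\max_{y\in Y(\psi)}V_L^\psi(F^\psi(y))$ is smaller than $\bar t$, then $D\le C\delta$.*

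*Proof* For $y\in Y(\psi)$ and $t>0$, define the compact set

$$G(\psi,y,t)=\{x\in K:\ \phi^\psi_{F^\psi(y)}(x')+\kappa\|x'-x\|^3\ge t\ \text{ for all } x'\in K\}$$

and the quantity

$$\Gamma(\psi,y,t)=\max_{y'\in Y(\psi)}V^\psi_{G(\psi,y,t)}(F^\psi(y')),$$

with $\Gamma=+\infty$ when $G(\psi,y,t)$ is empty. Taking $y'=y$ and $x'=x$ shows that $\Gamma\ge t$. By (F1), the limit

$$\lambda(\psi)=\lim_{t\downarrow0}\ \frac1t\inf_{y\in Y(\psi)}\Gamma(\psi,y,t)\in[1,+\infty]$$

exists and is definable.

*Step 1: the conclusion holds if $\lambda(\psi)>1$.* In this case, there are $c,\bar t>0$ such that $\Gamma(\psi,y,t)\ge(1+c)t$ for all $y\in Y(\psi)$ and $0<t<\bar t$. We may assume that $D>\delta$. Let $y$ attain $D$ and put $t=D-\delta$. For $x\in L$ and $x'\in K$, inequality (2) gives

$$D\le\phi^\psi_{F^\psi(y)}(x')+\delta+\kappa\|x'-x\|^3.$$

Hence $L\subseteq G(\psi,y,t)$, and so $(1+c)(D-\delta)\le\Gamma(\psi,y,t)\le D$. This yields $D\le(1+1/c)\delta$.

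*Step 2: the set where $\lambda=1$ is negligible.* Suppose that it contains an open box. By (F4), for every $\epsilon>0$, each strip with base in this box contains a strip on which

$$\inf_{y\in Y(\psi)}\Gamma(\psi,y,t)+t^2\le(1+\epsilon)t. \tag{12}$$

Indeed, since $\lambda=1$, the opposite inequality cannot hold on a strip.

Start with a strip on which (12) holds for $\epsilon=1$. Select definably a point $y(\psi,t)$ attaining the infimum up to $t^2$, and write $G(\psi,t)=G(\psi,y(\psi,t),t)$. These sets are nonempty. By Lemma 3.6, on a smaller strip they are Lipschitz in $\psi$, uniformly in $t$. Since $K$ is bounded, there is then an $\ell>0$ such that

$$d_H(G(\psi_{y,s},t),G(\psi,t))\le\ell s$$

whenever $y\in K$ and both arguments lie in that strip. Choose $\gamma>0$ so small that $\ell\gamma<\kappa^{-1/3}$ and

$$2\epsilon:=\gamma(\kappa^{-1/3}-\ell\gamma)^2-\kappa\ell^3\gamma^3>0.$$

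Shrink the strip once more, so that (12) holds for this $\epsilon$.

Fix $\psi$ in its base. For small $t$, put $y=y(\psi,t)$, $s=\gamma t^{1/3}$, and $\psi'=\psi_{y,s}$. Then $(\psi',t)$ lies in the strip, and $y\in Y(\psi')$ by Lemma 3.9(a). By (12) at $(\psi',t)$, some $x'\in G(\psi',t)$ satisfies

$$\phi^\psi_{F^\psi(y)}(x')+s\|x'-y\|^2=\phi^{\psi'}_{F^{\psi'}(y)}(x')\le(1+\epsilon)t. \tag{13}$$

Choose $x\in G(\psi,t)$ with $\|x-x'\|\le\ell s$. Testing the definition of $G(\psi,t)$ at $x'$ and at $y$ gives

$$\phi^\psi_{F^\psi(y)}(x')\ge(1-\kappa\ell^3\gamma^3)t,\qquad \|x-y\|\ge(t/\kappa)^{1/3}.$$

The second inequality implies $\|x'-y\|\ge(\kappa^{-1/3}-\ell\gamma)t^{1/3}$. The left-hand side of (13) is therefore at least $(1+2\epsilon)t$, a contradiction. □

### 3.4 Convergence of the lists

We can now state and prove the main result. All optimality notions in it refer to $F^\psi$.

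**Theorem 3.12** *Let Assumption 3.1 hold. There is a meager set $\mathcal E\subset\mathcal P$ of measure zero, depending only on $F$, $\Omega$, and $\mathcal P$, with the following property. For every $\psi\notin\mathcal E$ and every bounded run of Algorithm 1 applied to $F^\psi$, there exist a nonempty compact set $X$ and a set $U\supseteq X$, open in $\Omega$, such that:*

*(i) $d_H(L_k,X)\to0$.*

*(ii) For every $y\in U$ there is an $x\in X$ with $F^\psi(x)\le F^\psi(y)$. Moreover, $X$ is the set of weakly Pareto optimal points in $U$, and it is the closure of the set of Pareto optimal points in $U$.*

*(iii) If $\mathcal P$ is interpolating, then every point of $X$ is a strict local Pareto optimal point.*

*(iv) There is a constant $C$ such that, for every $k\ge1$ and $y\in U$, some $x\in L_k$ satisfies $F^\psi(x)\le F^\psi(y)+C\delta_ke$.*

*(v) If the search steps are omitted, then the first $k$ iterations use $O(\delta_k^{1-q})$ evaluations of gradients and Hessians and $O(k\delta_k^{1-q})$ evaluations of $F^\psi$. Accuracy $\varepsilon$ in (iv) is thus reached with $O(\varepsilon^{1-q})$ and $O(\varepsilon^{1-q}\log(1/\varepsilon))$ such evaluations, respectively.*

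*The constants in (iv) and (v) may depend on the problem, on $\psi$, and on the run.*

*Proof* Let $\mathcal E$ be the union of the sets $\Theta\setminus\Theta^\circ$ and of the negligible sets of Lemmas 3.10 and 3.11, over all positive integers $R,\kappa$ and all families of Lemma 3.7. This union is countable, so it is meager and has measure zero.

Let $\psi\notin\mathcal E$ and consider a bounded run. Take $R$, $\kappa$, and $X$ from Lemma 3.5. Lemma 3.7 provides a family with $X\subseteq Y(\psi)$ and $V_X^\psi=V(\psi,\cdot)$, and Lemmas 3.9–3.11 apply to it at $\psi$. We omit the superscript $\psi$ in the rest of the proof.

(i) Let $y\in Y^*(\psi)$, and let $x_k$ minimize $\phi_{F(y)}$ over $L_k$. Then $\phi_{F(y)}(x_k)\to V_X(F(y))=0$. Every limit point of $\{x_k\}$ lies in $X\subseteq Y(\psi)$, and hence in $M(\psi,F(y))=\{y\}$. Thus $x_k\to y$.

By Lemma 3.10(a) and compactness, $\operatorname{dist}(\cdot,L_k)\to0$ uniformly on $Y(\psi)$. In particular, $X=Y(\psi)$. Also $\max_{x\in L_k}\operatorname{dist}(x,X)\to0$, by boundedness and the definition of $X$. This proves (i).

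(ii) Let $U$ be the set of Lemma 3.9, intersected with the interior of $B(0,R)$. It is open in $\Omega$ and contains $X$. By Lemma 3.9(b), $V_X(F(y))\le0$ on $U$, which is the first assertion. For $y\in U\setminus X$ the inequality is strict, so $y$ is not weakly Pareto optimal in $U$.

Now let $x\in X$ and $y\in U$ satisfy $F(y)\le F(x)$. Then $V_X(F(y))\ge V_X(F(x))=0$, so $y\in X$. Since $\phi_{F(x)}(y)\le0=V_X(F(x))$, we obtain

$$y\in M(\psi,F(x))\quad\text{and}\quad\phi_{F(x)}(y)=0. \tag{14}$$

This excludes $F(y)<F(x)$, so $x$ is weakly Pareto optimal in $U$. If $x\in Y^*(\psi)$, then (14) gives $y=x$, so $x$ is Pareto optimal in $U$. Such points are dense in $X$.

(iii) By (14) and Lemma 3.10(b), for each $x\in X$ at most $q$ points $y\in U$ satisfy $F(y)\le F(x)$. A small neighborhood of $x$ contains none of them except $x$.

(iv) Let $D_k=\max_{y\in X}V_{L_k}(F(y))$. Lemma 3.5 gives $D_k\to0$. By (7) and Lemma 3.11, $D_k\le C\delta_k$ for large $k$, and hence for all $k\ge1$ after enlarging $C$. Applying (2) at a minimizer of $\phi_z$ over $X$, we get

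$$V_X(z)\le V_{L_k}(z)\le V_X(z)+C\delta_k\quad\text{for all } z\in\mathbb R^q. \tag{15}$$

Taking $z=F(y)$ with $y\in U$ proves (iv).

(v) A successful trial point $y$ of iteration $k\ge2$ satisfies $V_{L_k}(F(y))\le0<V_{L_{k-1}}(F(y))$. By (15), $|V_X(F(y))|\le2C\delta_k$. By (3), the cubes of side $\eta\delta_k$ centered at these values $F(y)$ are disjoint. They lie in a fixed ball and in a set $\{z:|V_X(z)|\le C'\delta_k\}$.

Since $V_X(z-te)=V_X(z)+t$, the latter set meets every line parallel to $e$ in a segment of length $O(\delta_k)$. The cubes therefore have total volume $O(\delta_k)$, and iteration $k$ has $O(\delta_k^{1-q})$ successful trials.

The number of calls at iteration $k$ is at most $|L_0|$ plus the number of successful trials in iterations $1,\dots,k$. As $q\ge2$, this is $O(\delta_k^{1-q})$. Each call evaluates the derivatives once. By (4), an unsuccessful trial requires $\kappa_m\Delta^3>(1-\eta)\delta_k$, so each call has $O(k)$ such trials. Summing over the iterations completes the proof. □

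## 4 Illustrative examples

### 4.1 The need for a covering step

Without modification, MOTR may keep a noncritical point forever. Let $h(t)=t^3(1-t)^3$ and

$$f_1(x)=x_1^2+h(x_1)x_2+x_2^4,\qquad f_2(x)=(x_1-1)^2+h(x_1)x_2+x_2^4$$

near $[0,1]\times[-1,1]$. Extend both to smooth lower bounded functions with bounded Hessians. Run MOTR, as stated in [18], from the list $\{(0,0),(1,0)\}$, with initial radii equal to one and no stopping criteria.

Suppose that the list lies in $[0,1]\times\{0\}$, whose points are mutually nondominated. The extreme point steps select the two endpoints, where the relevant models predict no decrease. Each scalarization subproblem is solved at a newly inserted midpoint $(t,0)$. It minimizes

$$\max\{2ts_1,-2(1-t)s_1\}+s_1^2+h(t)s_2+h'(t)s_1s_2$$

over $\|s\|\le1$. Since $|h'(t)|\le\min\{t,1-t\}$, this expression is at least $h(t)s_2$, and its unique minimizer is $s=(0,-1)$. Both objectives increase there by $1-h(t)>0$, so the trial point is rejected.

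By induction, all lists lie in $[0,1]\times\{0\}$. The point $(1/2,0)$ is never removed, although $\omega(1/2,0)\ge1/64$. It is selected only once, so a result on infinite linked sequences says nothing about it.

### 4.2 Persistent degenerate points

Let $g(x)=x_2^3+x_1x_2$, $F=(g+x_1,\,g-x_1)$, and $\psi(x)=a_0+a_1x_1+a_2x_2+\tau\|x\|^2$. At $\bar x=(\tau^2/3-a_2,\,-\tau/3)$, direct expansion gives

$$\phi^\psi_{F^\psi(\bar x)}(\bar x+s)=|s_1|+bs_1+\tau s_1^2+s_1s_2+s_2^3,\qquad b=\bar x_2+a_1+2\tau\bar x_1 .$$

For the quadratic models, the same formula holds without the last term. When $|b|+|\tau|\le1/2$, that expression is nonnegative on $\|s\|\le1/2$, so the models admit no common decrease. Nevertheless, both objectives decrease along $s=(0,-t)$, $t>0$.

Such a point exists for every small $\psi$. Theorem 3.12 therefore cannot be obtained by combining genericity with a second-order test at each individual point.

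### 4.3 The exceptional set and the exponent

The set $\mathcal E$ cannot be omitted. Take $\Omega=[0,1]\times[-1,1]$, $F(x)=(x_1+x_2^3,\,-x_1+x_2^3)$, $\psi=0$, and $L_0=\{(0,0)\}$, with no search steps. Models centered on the line $x_2=0$ do not depend on $x_2$, so every trial point can be chosen on that line. No point of the line is weakly Pareto optimal in any of its neighborhoods.

The exponent $q-1$ in (v) cannot be reduced for a method that evaluates each point of its list. Let $\Omega$ be the unit simplex of $\mathbb R^q$ and $F(x)=x$. Every sufficiently small $\psi$ is $1/(2q)$-Lipschitz on $\Omega$ for the maximum norm. For $x,y\in\Omega$ we have $\max_i(x_i-y_i)\ge\|x-y\|_\infty/q$. Hence $F^\psi(x)\le F^\psi(y)+\varepsilon e$ implies $\|x-y\|_\infty\le2q\varepsilon$. Any list achieving accuracy $\varepsilon$ on a fixed nonempty open subset of $\Omega$ thus has at least a constant times $\varepsilon^{1-q}$ points.

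## 5 Conclusions

We modified MOTR by adding a step that measures predicted and actual reduction against the whole list. For generic tame problems, every bounded run converges to the complete weak Pareto set of a neighborhood of its limit. With an interpolating space of perturbations, every limit point is a strict local Pareto optimal point. Only quadratic models are used, although the problem may have persistent nonoptimal points that such models cannot detect individually.

The guarantees are local, and the proof gives no explicit estimate of the neighborhood or of the constants. The evaluation bounds do not include the cost of solving the nonconvex subproblems globally, and no numerical performance is claimed. Whether Theorem 3.12 holds for generic smooth objectives that are not definable is left open.
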